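\documentclass[12pt]{article}
\usepackage{natbib,enumerate,fullpage,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{\sc Definition}
\newtheorem{remark}{\sc Remark}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{assumption}{\sc Assumption}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{example}{\sc Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{Identifying conditional DAG models without observing the secondary variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a conditional DAG each primary variable has its own secondary cause, and the secondary variables may be dependent. This paper asks whether the secondary variables have to be measured. We show that they do not, provided that they have fewer states than the primary variables. Suppose that each of $p$ hidden secondary variables has $k\ge2$ states and that each primary variable has at most $p-8$ primary parents. For all mechanisms satisfying two non-degeneracy conditions, and almost every distribution of the secondary variables, the observational distribution of the primary variables determines the causal graph, including every orientation, and every interventional distribution. The mechanisms are nonparametric, every pair of variables may be confounded, and the confounder itself is in general not identifiable. Dependence among the secondary variables is what orients the edges. The condition on the number of states is sharp, and the bound on the number of parents is sharp up to an additive constant. For categorical data we obtain a consistent score-based estimator.

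\medskip\noindent
\emph{Keywords:} graphical models, causal inference, hidden confounding, identifiability, mixture models
\end{abstract}

\section{Introduction}

This paper concerns causal inference for primary variables $Y_1,\dots,Y_p$ when each $Y_i$ has its own secondary cause $X_i$ and none of the $X_i$ is recorded. The setting is the conditional DAG (CDAG) of \citet{Oates}. A directed acyclic graph $G$ describes the causal links among the primary variables, $X_i$ acts directly on $Y_i$ and on no other primary variable, and the joint distribution of the $X_i$ is unrestricted. Theorem 1 of that paper has two parts: $G$ can be identified from the distribution of $(X,Y)$, and it cannot be identified from the distribution of $Y$. The second part is to be expected, since hidden and dependent secondary variables confound every pair of primary variables. However, it allows $X_i$ to be as complex as $Y_i$. We ask what happens when it is simpler.

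The question arises naturally in molecular biology. The private cause of an expression level is often a switch, such as a genotype at a nearby locus or the on/off state of a promoter. Switches at different genes are dependent, through ancestry, cell type or shared regulation, and many studies do not assay them. Each switch has few states, although together they form a confounder with exponentially many.

We show that in this situation both the graph and all causal effects are generically identifiable from $Y$ alone (Theorem \ref{main}). It is enough that the primary variables have one more state than the secondary variables, and they may also be continuous. The graph may be dense: each node can have up to $p-8$ parents and any number of children. If the secondary variables are independent there is no confounding, and Markov equivalent graphs cannot be distinguished. Generic confounding therefore makes \emph{more} of the graph identifiable than no confounding at all.

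The closest earlier work treats a single hidden variable with $k$ classes that acts on every node. For graphs of maximum total degree $\Delta$, \citet{Mazaheri} recover the Markov equivalence class when $p$ is at least of order $\Delta^3\log k$. Given the graph, \citet{Gordon} recover the mixture components, and hence causal effects, when $p$ is at least of order $\Delta^4$, with a constant depending on $k$. Our confounder has $k^p$ classes, which is beyond the reach of these bounds. The results are not nested, since those authors allow binary observations and a single shared $k$-state switch is one of our exceptional cases. In another direction, \citet{Kivva} and \citet{Chen} learn models with many dependent discrete hidden variables, but exclude edges among the observed variables. \citet{Gordon} mention identifiability with structure on both the hidden and the observed variables as an open direction. Hidden switches have also been used for causal inference with parametric regressions in several environments \citep{Christiansen} and in time series \citep{Hulsman}.

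Two ideas below come from this literature. That a $k$-state hidden variable bounds the rank of a probability table is the basis of the tests of \citet{Anandkumar} and \citet{Mazaheri}. That a causal effect can be identifiable when the distribution of the confounder is not is familiar from proxy methods \citep{Miao}, where the graph and the proxies are specified in advance. Our mixture components are in general not unique, so arguments that first identify the components \citep{Allman} do not apply. Rank conditions determine the mechanism of a node only up to a change of basis, which could vary with the values of its parents. The main work is to show that it cannot vary.

Section \ref{methods} defines the model, proves identifiability and deduces consistency of a penalised likelihood score. Section \ref{results} verifies the assumptions for standard families and shows by example why each of them is there.

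\section{Methodology}\label{methods}

\subsection{A statistical framework for hidden secondary variables}

Write $[i]=\{1,\dots,i\}$ and $V=[p]$. The variable $Y_i$ takes values in $\Y_i$, which is either a finite set with counting measure or an open subset of a Euclidean space with Lebesgue measure. Put $\Y=\prod_i\Y_i$, and let $\one\in\R^k$ be the vector of ones.

\begin{definition}[Hidden CDAG model]
A \emph{$k$-state model} $(G,K,q)$ consists of a DAG $G$ on $V$, a probability distribution $q$ on $[k]^p$, and continuous \emph{mechanisms} $K_i:\Y\to[0,\infty)^k$. The vector $K_i(y)$ depends only on $y_i$ and $y_{\pa_G(i)}$, and satisfies $\int K_i(y)\,dy_i=\one$.
\end{definition}

Here $q$ is the distribution of $X$, and entry $x$ of $K_i(y)$ is the density of $Y_i$ given its primary parents and $X_i=x$. We regard $q$ as the multilinear form
\[
q[u_1,\dots,u_p]=\sum_{x\in[k]^p}q(x)\prod_{i\in V}(u_i)_{x_i},\qquad u_i\in\R^k,
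\]
or equivalently as a linear form on $(\R^k)^{\otimes p}$. The density of $Y$ is $f_V(y)=q[K_1(y),\dots,K_p(y)]$.

\begin{remark}
The definition covers an arbitrary confounder $U$, possibly continuous, that acts on each node by reweighting $k$ fixed mechanisms. Given $U$, draw the $X_i$ independently with the corresponding weights.
\end{remark}

\subsection{Causal interpretation and assumptions}

As in a causal CDAG, no primary variable is a cause of a secondary variable. By the truncated factorisation \citep{Pearl}, the density of $Y_S$ under the intervention $\mathrm{do}(Y_{V\setminus S}=y_{V\setminus S})$ is
\begin{equation}\label{do}
f_S(y)=q[u_1,\dots,u_p],\qquad u_i=K_i(y)\ \text{ for } i\in S,\qquad u_i=\one\ \text{ for } i\notin S.
\end{equation}
Let $\Gamma$ be the group of invertible $k\times k$ matrices $g$ with $g\one=\one$. It has dimension $k(k-1)$.

\begin{definition}[Equivalence]
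Two $k$-state models $(G,K,q)$ and $(G',K',q')$ are \emph{equivalent} if there are $g_1,\dots,g_p\in\Gamma$ such that $K_i=g_iK_i'$ for all $i$ and $q'[u_1,\dots,u_p]=q[g_1u_1,\dots,g_pu_p]$ for all $u_1,\dots,u_p$.
\end{definition}

\begin{remark}\label{gauge}
By Eqn.\ \ref{do}, equivalent models have $f_S=f'_S$ for every $S$. If $\Y$ is finite and $K$ and $q$ are strictly positive, any $g_i\in\Gamma$ close to the identity define an equivalent model. Thus $q$ and $K$ are in general not identifiable, even from experiments on $Y$.
\end{remark}

We call $(G,K)$ \emph{regular} when the following two assumptions hold.

\begin{assumption}[General position]\label{haar}
There are finite or countable dense sets $Q_i\subseteq\Y_i$, each with at least $k+1$ points, with the following property. For every $i$ and every $y\in Q=\prod_lQ_l$, the vectors obtained from $K_i(y)$ by giving $y_i$ any $k$ distinct values in $Q_i$ are linearly independent.
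\end{assumption}

\begin{assumption}[Active colliders]\label{edge}
For every edge $i\to j$ of $G$ there are $y,\tilde y\in\Y$, differing only in coordinate $i$, such that $K_j(y)$ and $K_j(\tilde y)$ are linearly independent.
\end{assumption}

By continuity, $y$ and $\tilde y$ can be taken in $Q$. For positive densities, Assumption \ref{edge} says that $X_j$ and $Y_i$ are dependent given all the other variables, as the collider $Y_i\to Y_j\leftarrow X_j$ suggests. We write $Q_S=\prod_{l\in S}Q_l$.

\begin{lemma}[Grids]\label{grid}
Suppose that the mechanisms $K_l$, $l\in S$, have the property in Assumption \ref{haar}. Let $B=\prod_lB_l\subseteq Q$, with $|B_l|\le k$ for $l\in S$ and $|B_l|=1$ otherwise. Then the tensors $\bigotimes_{l\in S}K_l(y)$, $y\in B$, are linearly independent.
\end{lemma}
\begin{proof}
We use induction on $|S|$, the empty case being trivial. Choose $r\in S$ with no parent in $S$. On $B$ the vector $K_r(y)$ depends only on $y_r$, and its $|B_r|$ values are linearly independent. A linear relation among the tensors therefore splits into one relation among the $\bigotimes_{l\in S\setminus\{r\}}K_l(y)$ for each value of $y_r$. These are trivial by induction.
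\end{proof}

The extra state of the primary variables enters through an elementary property of projective frames.

\begin{lemma}[Frames]\label{frame}
Suppose that any $k$ of $u_0,\dots,u_k\in\R^k$ are linearly independent. Then there is a unique $\mu$ with $\mu_0=1$ and $\sum_s\mu_su_s=0$, and all its entries are non-zero. For $w_0,\dots,w_k$ in a finite-dimensional space, $\sum_su_s\otimes w_s=0$ if and only if there is a $w$ with $w_s=\mu_sw$ for all $s$.
\end{lemma}
\begin{proof}
The relations among the $u_s$ form a line, and a non-zero relation cannot omit any $u_s$. Apply this to each coordinate of the $w_s$.
\end{proof}

\subsection{Linear relations under generic dependence}

We next describe the distributions $q$ that will be excluded. Put $r_k=(k+1)k^6$.

\begin{definition}[Thin set]
A subset of $\R^{k^p}$ is \emph{thin} if it is the preimage of a Lebesgue-null semialgebraic cone under a linear map onto a space of dimension at most $r_k$.
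\end{definition}

For example, let $M(q)$ be a matrix whose entries are linear forms in $q$, spanning a space of dimension at most $r_k$. We say that $M$ has \emph{generic rank} at $q$ if the rank of $M(q)$ is the largest attained on $\R^{k^p}$. The set where this fails is thin.

\begin{lemma}[Thin sets are negligible]\label{thin}
A countable union of thin sets is avoided by (i) almost every $q$ in the probability simplex, and (ii) the mixture $q=\sum_{c=1}^r\omega_c\pi_c$, for any $r\ge r_k$ and almost every choice of weights $\omega$ and product distributions $\pi_c$.
\end{lemma}
\begin{proof}
It suffices to treat one thin set $T^{-1}(C)$. It is a null cone, so it meets the simplex in a relatively null set. This gives (i). Product distributions span $\R^{k^p}$, so the vectors $T\pi_1,\dots,T\pi_r$ span the range of $T$ for some choice of the $\pi_c$. They then do so for almost every choice, since a minor is a non-zero polynomial. For such a choice $\{\omega\in\R^r:\sum_c\omega_cT\pi_c\in C\}$ is a null cone, and (ii) follows from Fubini's theorem.
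\end{proof}

Part (ii) shows that the dependence we need can be produced by a number of latent classes that does not grow with $p$.

The next two lemmas say that a generic $q$ satisfies no accidental linear relations. The first is in the spirit of the theory of matrix spaces of bounded rank \citep{Flanders}.

\begin{lemma}[Constant relations]\label{rank}
Let $M$ be a $(k+1)\times n$ matrix of linear forms in $q$, with $n>k$. Suppose that the $kn$ entries of its last $k$ rows are linearly independent forms. If $M$ has generic rank at $q$ and $\lambda^TM(q)=0$, then $\lambda^TM$ vanishes identically.
\end{lemma}
\begin{proof}
Assume $\lambda\ne0$, so that the generic rank is exactly $k$. Take the last rows $Z_1,\dots,Z_k\in\R^n$, together with a complementary vector $v$, as linear coordinates on $\R^{k^p}$. The first row is $Z_0=A_0v+\sum_{s\ge1}A_sZ_s$ for some linear maps $A_s$. The exterior product $Z_0\wedge Z_1\wedge\dots\wedge Z_k$ vanishes identically. Separating its terms by their degrees in $v,Z_1,\dots,Z_k$ gives
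\[
A_0v\wedge Z_1\wedge\dots\wedge Z_k\equiv0,\qquad A_sZ_s\wedge Z_1\wedge\dots\wedge Z_k\equiv0\quad(s\ge1).
\]
Since $n>k$, the first identity forces $A_0=0$. The second forces $A_sZ_s$ to be a multiple of $Z_s$ for every $Z_s$, so $A_s$ is a scalar. The rows of $M$ therefore satisfy a non-trivial relation with constant coefficients. As $M(q)$ has rank $k$, $\lambda$ is a multiple of that relation.
\end{proof}

The second lemma allows unknown changes of basis at six nodes. We use two standard facts about semialgebraic sets \citep[Sections 2.8 and 9.3]{Bochnak}. Projection does not increase dimension, and a set that projects into a set of dimension $a$, with fibres of dimension at most $b$, has dimension at most $a+b$.

\begin{lemma}[Six witnesses]\label{six}
Let $k\ge2$, and let $\varphi_0,\dots,\varphi_k$ span a space $E$, with $\varphi_1,\dots,\varphi_k$ linearly independent. The following holds for every linear form $t$ on $E\otimes(\R^k)^{\otimes6}$ outside a null semialgebraic cone. Suppose that $\lambda\in\R^{k+1}\setminus\{0\}$ and $h_{s,j}\in\Gamma$ satisfy
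\begin{equation}\label{sixeq}
\sum_{s=0}^k\lambda_s\,t(\varphi_s\otimes h_{s,1}z_1\otimes\dots\otimes h_{s,6}z_6)=0\qquad\text{for all }z_1,\dots,z_6\in\R^k.
\end{equation}
Then $\sum_s\lambda_s\varphi_s=0$, and $h_{s,j}=h_{0,j}$ for all $j$ whenever $\lambda_s\ne0$.
\end{lemma}
\begin{proof}
After rescaling $\lambda$ and substituting $h_{0,j}^{-1}z_j$ for $z_j$, we may assume that $\|\lambda\|=1$ and $h_{0,j}=I$. Put $h_s=\bigotimes_jh_{s,j}$ and $Lz=\sum_s\lambda_s\varphi_s\otimes h_sz$. Then Eqn.\ \ref{sixeq} reads $t\circ L=0$.

We first show that $L$ has rank at least $k^5$ whenever the conclusion fails. If $\varphi_0,\dots,\varphi_k$ are independent then $L$ is injective and has rank $k^6$. Otherwise $\varphi_0=\sum_{s\ge1}\nu_s\varphi_s$ and
\[
Lz=\sum_{s=1}^k\varphi_s\otimes(\lambda_sh_s+\lambda_0\nu_sI)z,
\]
so the rank of $L$ is at least that of each $\lambda_sh_s+\lambda_0\nu_sI$. Suppose that $\lambda_s\neq0$ and, say, $h_{s,1}\ne I$. Since $h_{s,1}$ fixes $\one$, it is not a scalar, so $v$ and $h_{s,1}v$ are independent for some $v$. Then $\lambda_sh_s+\lambda_0\nu_sI$ is injective on $v\otimes(\R^k)^{\otimes5}$, which has dimension $k^5$. The remaining possibility is that $h_{s,j}=I$ for all $j$ whenever $\lambda_s\ne0$. Then $Lz=(\sum_s\lambda_s\varphi_s)\otimes z$, which is injective unless the conclusion holds.

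The pairs $(\lambda,h)$ form a semialgebraic set of dimension $k+6k^2(k-1)$. This is less than $k^5$: for $k=2$ it equals $26$, and for $k\ge3$ it is below $6k^3$. For each pair at which the conclusion fails, the forms with $t\circ L=0$ make up a subspace of codimension at least $k^5$. The union of these subspaces is therefore a semialgebraic cone of less than full dimension.
\end{proof}

\subsection{Identifiability from the primary variables}

Let $\mathcal G_8$ be the set of DAGs on $V$ in which every node has at most $p-8$ parents.

\begin{theorem}[Identifiability]\label{main}
Let $k\ge2$ and let $(G,K)$ be regular. There is a countable union $\mathcal N$ of thin sets such that the following holds for every distribution $q\notin\mathcal N$. If $(G',K',q')$ is any $k$-state model with $G'\in\mathcal G_8$ that gives $Y$ the same distribution as $(G,K,q)$, then
\begin{enumerate}[(i)]
\item the two models are equivalent;
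\item all their interventional distributions agree, that is, $f_S'=f_S$ for every $S\subseteq V$;
\item every edge of $G$ is an edge of $G'$, with the same orientation.
\end{enumerate}
\end{theorem}

The rival model $(G',K',q')$ need not be regular or generic.

\begin{proof}
By continuity $f_V=f'_V$ everywhere. Relabel the nodes so that $1,\dots,p$ is a topological order of $G'$. At several points below we require $q$ to avoid a thin set. Each of these sets is specified by $K$, the ordering, some indices and finitely many points of the $Q_l$, and does not otherwise involve the rival. We take $\mathcal N$ to be their union over the countably many specifications.

We prove the following by downward induction on $i=p,\dots,0$.
\begin{quote}
$(H_i)$ The graph $G$ has no edge from $V\setminus[i]$ to $[i]$. For each $j>i$ there is a map $g_j:Q_{[i]}\to\Gamma$ such that $K_j(y)=g_j(y_{[i]})K'_j(y)$ for all $y\in Q$.
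\end{quote}
The statement $(H_p)$ is vacuous.

\medskip\noindent\emph{Step 1: Comparing the two models.}
Assume $(H_i)$. The tensors $\varphi=K_1\otimes\dots\otimes K_i$ and $\varphi'=K'_1\otimes\dots\otimes K'_i$ depend only on $y_{[i]}$. We claim that for all $y\in Q_{[i]}$ and $z_{i+1},\dots,z_p\in\R^k$,
\begin{equation}\label{transfer}
q[\varphi(y),g_{i+1}(y)z_{i+1},\dots,g_p(y)z_p]=q'[\varphi'(y),z_{i+1},\dots,z_p].
\end{equation}
Both sides are linear in $\bigotimes_{j>i}z_j$. Since $f_V=f'_V$, they agree at $\bigotimes_{j>i}K_j'(y,\bar y)$ for every $\bar y\in Q_{V\setminus[i]}$. For $j>i$, the mechanism $K'_j=g_j^{-1}K_j$ has the property in Assumption \ref{haar}, because $g_j$ does not depend on $y_j$. By Lemma \ref{grid} these tensors include $k^{p-i}$ independent ones, and so they span. This proves Eqn.\ \ref{transfer}.

\medskip\noindent\emph{Step 2: Relations in the rival hold in the true model.}
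Now let $i\ge1$. Fix $y\in Q_{[i-1]}$ and distinct $a_0,\dots,a_k\in Q_i$. Let $\lambda\ne0$ be any vector with $\sum_s\lambda_sK'_i(y,a_s)=0$. One exists because these are $k+1$ vectors in $\R^k$. The other factors of $\varphi'$ do not depend on $y_i$, so $\sum_s\lambda_s\varphi'(y,a_s)=0$. We show that
\begin{equation}\label{relation}
\sum_{s=0}^k\lambda_s\varphi(y,a_s)=0.
\end{equation}

Case (a): $i\le p-6$. Choose any set $J$ of six nodes after $i$. Apply Eqn.\ \ref{transfer} at $(y,a_s)$ with $z_j=\one$ for $j\notin J$, multiply by $\lambda_s$ and sum over $s$. Since $g_j\one=\one$, the result is Eqn.\ \ref{sixeq} with $\varphi_s=\varphi(y,a_s)$ and $h_{s,j}=g_j(y,a_s)$ for $j\in J$. The form $t$ is obtained from $q$ by inserting $\one$ at the nodes after $i$ that are not in $J$, and restricting to $E\otimes(\R^k)^{\otimes6}$. The map $q\mapsto t$ is linear and onto a space of dimension at most $r_k$, and $\varphi_1,\dots,\varphi_k$ are independent by Lemma \ref{grid}. For $q$ outside a thin set, Lemma \ref{six} gives Eqn.\ \ref{relation}. As $J$ was arbitrary, it also gives
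\begin{equation}\label{aligned}
g_j(y,a_s)=g_j(y,a_0)\qquad\text{for all $j>i$ and all $s$ with }\lambda_s\ne0.
\end{equation}

Case (b): $i\ge p-5$. For $R\subseteq[i-1]$, call $B\subseteq Q_{[i-1]}$ a \emph{grid on $R$} if it is obtained from $y$ by letting each coordinate $r\in R$ range over $k$ points of $Q_r$, one of which is $y_r$. Since $i-1\ge p-6$ and $G'\in\mathcal G_8$, we can choose two nodes $R\subseteq[i-1]\setminus\pa_{G'}(i)$. Let $B$ be a grid on $R$ and put
\[
M(q)_{s,b}=q[\varphi(b,a_s),\one,\dots,\one],\qquad 0\le s\le k,\quad b\in B.
\]
This matrix has $k^2>k$ columns, and the entries in rows $1,\dots,k$ are independent forms by Lemma \ref{grid}. We have $K'_i(b,a_s)=K'_i(y,a_s)$ for all $b\in B$, so Eqn.\ \ref{transfer} gives $\lambda^TM(q)=0$. Require $M$ to have generic rank at $q$. By Lemma \ref{rank}, $\lambda^TM$ vanishes identically, and its entry at $b=y$ gives Eqn.\ \ref{relation}.

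\medskip\noindent\emph{Step 3: The mechanism of node $i$.}
Put $\psi=K_1\otimes\dots\otimes K_{i-1}$, which is non-zero on $Q_{[i]}$. By Eqn.\ \ref{relation} and Lemma \ref{frame}, applied with $u_s=K_i(y,a_s)$, we have $\lambda_s\psi(y,a_s)=\mu_sw$ for some $w$. Here $w\neq0$ because $\lambda\ne0$. Hence every $\lambda_s$ is non-zero and the tensors $\psi(y,a_s)$ are proportional. It follows that for each $l<i$ the vectors $K_l(y,a_s)$, $0\le s\le k$, are proportional.

The points $y$ and $a_s$ were arbitrary, so Assumption \ref{edge} shows that $G$ has no edge from $i$ to $[i-1]$. Thus $\psi$ does not depend on $y_i$, and Eqn.\ \ref{relation} becomes $\sum_s\lambda_sK_i(y,a_s)=0$.

No non-zero relation among the $K'_i(y,a_s)$ has a zero entry, so $K'_i(y,a_1),\dots,K'_i(y,a_k)$ form a basis. Let $g_i(y)$ be the invertible matrix that sends it to $K_i(y,a_1),\dots,K_i(y,a_k)$. Keep $a_1,\dots,a_k$ fixed and let $a_0$ vary. The common relation shows that $K_i(y,a)=g_i(y)K'_i(y,a)$ for all $a\in Q_i$. By continuity this holds for all $a\in\Y_i$, and integrating over $a$ gives $g_i(y)\one=\one$. So $g_i(y)\in\Gamma$.

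\medskip\noindent\emph{Step 4: The later changes of basis do not depend on $y_i$.}
To obtain $(H_{i-1})$ it remains to show that $g_j(y,a_s)$ does not depend on $s$, for each $j>i$. In Case (a) this is Eqn.\ \ref{aligned}, since all $\lambda_s$ are non-zero. Suppose therefore that $i\ge p-5$, and fix $j>i$.

If $i\in\pa_{G'}(j)$, then $j$ has at most $p-9$ parents in $[i-1]$, and we choose three nodes $R\subseteq[i-1]\setminus\pa_{G'}(j)$. Otherwise put $R=\emptyset$. Let $B$ be a grid on $R$. Fix $k$ points of $Q_{V\setminus[i]}$ that differ from one another exactly in coordinate $j$. For $b\in B$, let $F_{b,s}$ be the $k\times k$ matrix whose columns are $K_j(b,a_s,\bar y)$, as $\bar y$ runs over these points. The corresponding matrix $F'_s$ for $K_j'$ does not depend on $b$, by the choice of $R$. Both matrices are invertible, and $g_j(b,a_s)=F_{b,s}(F'_s)^{-1}$.

Let $\mu(b)$ be the relation among the $K_i(b,a_s)$ given by Lemma \ref{frame}. Define $\Phi_b:(\R^k)^{k+1}\to\R^k\otimes\R^k$ by
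\[
\Phi_b(\xi_0,\dots,\xi_k)=\sum_{s=0}^k\mu_s(b)\,K_i(b,a_s)\otimes F_{b,s}\xi_s .
\]
This map involves only the true mechanisms. By Lemma \ref{frame}, its kernel consists of those $\xi$ for which $F_{b,s}\xi_s$ does not depend on $s$. The kernel has dimension $k$, so its annihilator $U_b$ has dimension $k^2$. Put
\[
\Xi=\big\{\big((F'_0)^{-1}z,\dots,(F'_k)^{-1}z\big):z\in\R^k\big\}.
\]
The statement to be proved is exactly that $\Xi\subseteq\ker\Phi_y$.

Let $n_b(q)$ be the linear form on $\R^k\otimes\R^k$ obtained from $q$ by inserting $\psi(b)$ at the nodes $[i-1]$ and $\one$ at all remaining nodes except $i$ and $j$. Let $N(q)$ be the matrix with rows $n_b(q)\circ\Phi_b$, $b\in B$. The $\psi(b)$ are independent by Lemma \ref{grid}. Hence, as $q$ ranges over $\R^{k^p}$, the rows of $N(q)$ range over all of $\prod_bU_b$. The entries of $N$ span at most $k^5$ dimensions.

By Step 3, $\mu(b)$ is also a relation among the $K'_i(b,a_s)$. Apply Eqn.\ \ref{transfer} at $(b,a_s)$, with $z_j=z$ and the other $z_l$ equal to $\one$. Multiplying by $\mu_s(b)$ and summing over $s$ shows that $N(q)$ vanishes on $\Xi$.

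Suppose first that $i\notin\pa_{G'}(j)$. Then $F'_s$ does not depend on $s$, so $\Xi=\{(\xi,\dots,\xi):\xi\in\R^k\}$ whatever the rival may be. Require the restriction of $N$ to this subspace to have generic rank at $q$. The restriction then vanishes identically, so $U_y$ annihilates $\Xi$, as required.

Suppose next that $i\in\pa_{G'}(j)$, so that $|B|=k^3>k^2$. Require $N$ to have generic rank at $q$. This rank is at most $k^2$, because $N(q)$ has $k(k+1)$ columns and vanishes on $\Xi$. We claim that the spaces $U_b$ all coincide. If $U_b\neq U_{b'}$, choose row $b$ outside $U_{b'}$. Then choose $k^2-1$ further rows, other than row $b'$, one at a time so as to keep the chosen rows independent. This is possible since each space has dimension $k^2$. The span of the chosen rows has dimension $k^2$ and differs from $U_{b'}$, so row $b'$ can be chosen outside it. This gives rank greater than $k^2$, a contradiction. Thus every $U_b$ equals $U_y$, the generic rank is $k^2$, and the rows of $N(q)$ span $U_y$. Again $U_y$ annihilates $\Xi$. This completes the induction.

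\medskip\noindent\emph{Step 5: Conclusion.}
In $(H_0)$ the $g_j$ are constant. So $K_j=g_jK'_j$ on $Q$, and by continuity on $\Y$. Together with Eqn.\ \ref{transfer} for $i=0$ this proves (i), and (ii) follows from Remark \ref{gauge}. If $i\to j$ is an edge of $G$, then $K_j$ depends on $y_i$ by Assumption \ref{edge}. So does $K_j'=g_j^{-1}K_j$, which proves (iii).
\end{proof}

The number of states need not be known.

\begin{corollary}[The simplest model is the true one]\label{minimal}
In the setting of Theorem \ref{main}, let $q\notin\mathcal N$ and $G\in\mathcal G_8$. Then $k$ is the least number of states with which a graph in $\mathcal G_8$ reproduces the distribution of $Y$. The graphs in $\mathcal G_8$ that do so with $k$ states are exactly those containing $G$.
\end{corollary}
\begin{proof}
A model with fewer states becomes a $k$-state model on adding copies of a state with probability zero. Its vectors $K'_i(y)$ then have two equal coordinates and do not span $\R^k$, contradicting $K_i=g_iK_i'$. For the second claim, every graph containing $G$ admits the true mechanisms, and Theorem \ref{main}(iii) gives the converse.
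\end{proof}

\begin{remark}
Theorem \ref{main} does not restrict the true graph. If $G\notin\mathcal G_8$, it shows that no $k$-state model on a graph in $\mathcal G_8$ fits. For given $k$, the bound on the number of parents can therefore be checked from the distribution of $Y$.
\end{remark}

\subsection{Estimating CDAGs from primary data}

Suppose that $\Y$ is finite and that $y^1,\dots,y^n$ are independent observations of $Y$. Fix an upper bound $\bar k\ge k$. For $1\le k'\le\bar k$ and a graph $H\in\mathcal G_8$ with $|H|$ edges, define the score
\[
S_n(k',H)=\max_{K',q'}\sum_{l=1}^n\log f'_V(y^l)-c_n\,(p^2k'+|H|).
\]
The maximum is over $k'$-state models on $H$, and the penalty satisfies $c_n\to\infty$ and $c_n/n\to0$. Let $(\hat k,\hat G)$ maximise the score, and let $\hat f_S$ be given by Eqn.\ \ref{do} at any maximising parameters.

\begin{theorem}[Consistency]
Under the conditions of Corollary \ref{minimal}, $\mathbb P[(\hat k,\hat G)=(k,G)]\to1$, and $\hat f_S\to f_S$ in probability for every $S\subseteq V$.
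\end{theorem}
\begin{proof}
Let $e_n$ be the empirical distribution. Up to a term common to all candidates, the maximised log-likelihood is $-n\min\mathrm{KL}(e_n\|f'_V)$. There are finitely many candidates, and each has a compact parameter space.

A candidate that cannot reproduce $f_V$ lies at positive distance from it. By Pinsker's inequality it loses at least a fixed multiple of $n$, with probability tending to one. A candidate that can reproduce $f_V$ loses at most $n\,\mathrm{KL}(e_n\|f_V)=O_P(1)$. Among these candidates $(k,G)$ uniquely minimises the penalty, by Corollary \ref{minimal} and $|G|<p^2$. This proves the first claim.

When $(k,G)$ is selected, $\mathrm{KL}(e_n\|\hat f_V)\le\mathrm{KL}(e_n\|f_V)$, so $\hat f_V\to f_V$ in probability. By compactness and Theorem \ref{main}(ii), any sequence of $k$-state models on $G$ with $f'_V\to f_V$ also has $f'_S\to f_S$. The second claim follows.
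\end{proof}

\section{Results}\label{results}

\subsection{Models that satisfy the assumptions}

\begin{example}[Categorical data]
Suppose that $k<|\Y_i|<\infty$ for all $i$, and take $Q_i=\Y_i$. Both assumptions hold when finitely many minors are non-zero, and each of these is a non-zero polynomial in the conditional probability tables. So almost all mechanisms are regular. For instance, consider $13$ ternary primary variables with at most five parents each and hidden binary secondary variables. For almost all parameters, the graph and every causal effect are identifiable.
\end{example}

\begin{example}[Smooth nonparametric mechanisms]
Suppose that the $\Y_i$ are connected open sets and that each $K_i$ is real analytic. Suppose also that its $k$ component densities are linearly independent for at least one value of the parents. The determinant in Assumption \ref{haar} is then a non-zero analytic function of the parents and the $k$ evaluation points, so it vanishes only on a null set. Independent random sequences $Q_i$ drawn from positive densities almost surely satisfy the assumption. Only Assumption \ref{edge} remains to be checked.
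\end{example}

\begin{example}[Linear-Gaussian CDAGs]
Take the regression model of \citet{Oates}, $Y_j=\alpha_j+\gamma_jX_j+\sum_{i\in\pa_G(j)}\beta_{ji}Y_i+\epsilon_j$, with $\epsilon_j\sim N(0,\sigma_j^2)$, $X_j\in[k]$ and non-zero $\gamma_j$ and $\beta_{ji}$. Assumption \ref{haar} holds by the previous example. The log-ratio of two entries of $K_j(y)$ is a non-constant affine function of $y_j-\sum_i\beta_{ji}y_i$, so Assumption \ref{edge} holds too. Theorem \ref{main} identifies this model even among rivals that are neither linear nor Gaussian.
\end{example}

\subsection{Limits of identification}

In the following examples $\Y$ is finite.

\begin{example}[The number of states]
If $k\ge|\Y_i|$ for all $i$, the empty graph with $Y_i=X_i$ reproduces every distribution. So when the primary variables all have $m$ states, the condition $k<m$ is sharp. It also matters that rivals are not given arbitrarily many states. If $G$ is the single edge $1\to2$, a $k^2$-state rival can set $X_1'=X_2'=(X_1,X_2)$ and reverse the edge by Bayes' rule.
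\end{example}

\begin{example}[Dependence is needed]
If the $X_i$ are independent, then $f_V$ factorises according to $G$, and every Markov equivalent graph fits. If $X_1=\dots=X_p$, the same argument applies within each of the $k$ classes. The set $\mathcal N$ therefore cannot be omitted.
\end{example}

\begin{example}[An inactive collider]
Take positive regular mechanisms on the empty graph. Choose non-zero functions $\eta_l$ with $\sum_a\eta_l(a)K_l(a)=0$ for $l=1,2$. For small $\varepsilon$, multiplying either $K_1$ or $K_2$ by $1+\varepsilon\eta_1(y_1)\eta_2(y_2)$ gives a model that satisfies Assumption \ref{haar}. The first has the edge $2\to1$ and the second has the edge $1\to2$, yet they have the same $f_V$ for every $q$. So Assumption \ref{edge} cannot be weakened to mere dependence of $K_j$ on $y_i$.
\end{example}

\begin{example}[Too many parents]
Let $p\ge3$, let the only edges run from $S=[p-2]$ to $p$, and take positive regular mechanisms. Then $Y_{p-1}$ is independent of $(Y_S,Y_p)$ given $X_{p-1}$. The distribution of $Y$ is therefore unchanged if we set $X'_p=X_{p-1}$ and use the mechanism $\mathbb P(y_p\mid y_S,X_{p-1}=x)$ at node $p$. Under $\mathrm{do}(y_S)$ this rival gives $Y_p$ the distribution
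\[
\sum_x\mathbb P(X_{p-1}=x)\,\mathbb P(y_p\mid y_S,X_{p-1}=x).
\]
Suppose that $X_1,\dots,X_{p-1}$ are independent and uniform and that $X_p=X_1$. The display is then the mixture of the entries of $K_p$ with weights $\mathbb P(x_1\mid y_1)$, whereas the true interventional distribution has uniform weights. By Assumption \ref{haar} the two differ for some $y$. Both are rational in $q$, so they differ for almost every $q$. Thus causal effects need not be identifiable with $p-2$ parents, even when the graph is known.
\end{example}

\begin{example}[The constant $8$]
Take $p=5$, $k=2$, ternary primary variables and the edges $1\to j$ for $j=2,\dots,5$. Every node has at most $p-4$ parents. There are $31+4+48=83$ parameters. For each of the three values of $y_1$, the table $f_V(y_1,\cdot)$ lies in a tensor product of four planes in $\R^3$. The set of distributions therefore has dimension at most $3(4\cdot2+16)-1=71$. For almost every parameter, the models with the same $f_V$ then form a set of dimension at least $12$. An equivalence class has dimension at most $10$. Hence $8$ cannot be replaced by $4$ in Theorem \ref{main}.
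\end{example}

\section{Conclusions}

Measured secondary variables orient a causal graph because each acts directly on one primary variable. We have shown that the same structure suffices when they are not measured, provided that they have fewer states than the primary variables and are generically dependent. The distribution of the primary variables then determines the model up to one change of basis for each hidden variable, and no causal effect depends on these changes of basis.

Three questions remain open. (i) The best constant in Theorem \ref{main} lies between $5$ and $8$. We have not determined it, nor characterised the identifiable graphs outside $\mathcal G_8$. (ii) Our consistency result is pointwise, and the score does not decompose over nodes. Finite-sample guarantees must deteriorate as the secondary variables approach independence, and we have no efficient algorithm for maximising the score. (iii) We have taken the same number of states at every node and one primary variable for each secondary variable. Unequal numbers of states, and switches shared by small groups of primary variables, would bring the model closer to applications.

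\begin{thebibliography}{99}

\bibitem[Allman et al.(2009)]{Allman}
Allman, E.S., Matias, C. and Rhodes, J.A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics} 37, 3099--3132.

\bibitem[Anandkumar et al.(2012)]{Anandkumar}
Anandkumar, A., Hsu, D., Huang, F. and Kakade, S.M. (2012). Learning high-dimensional mixtures of graphical models. arXiv:1203.0697.

\bibitem[Bochnak et al.(1998)]{Bochnak}
Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Chen et al.(2024)]{Chen}
Chen, Z., Cai, R., Xie, F. et al. (2024). Learning discrete latent variable structures with tensor rank conditions. \emph{Advances in Neural Information Processing Systems} 37.

\bibitem[Christiansen and Peters(2020)]{Christiansen}
Christiansen, R. and Peters, J. (2020). Switching regression models and causal inference in the presence of discrete latent variables. \emph{Journal of Machine Learning Research} 21. arXiv:1808.05541.

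\bibitem[Flanders(1962)]{Flanders}
Flanders, H. (1962). On spaces of linear transformations with bounded rank. \emph{Journal of the London Mathematical Society} 37, 10--16.

\bibitem[Gordon et al.(2023)]{Gordon}
Gordon, S.L., Mazaheri, B., Rabani, Y. and Schulman, L.J. (2023). Causal inference despite limited global confounding via mixture models. \emph{Conference on Causal Learning and Reasoning}. arXiv:2112.11602.

\bibitem[Hulsman et al.(2026)]{Hulsman}
Hulsman, R., Balsells-Rodas, C. and Magliacane, S. (2026). Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231.

\bibitem[Kivva et al.(2021)]{Kivva}
Kivva, B., Rajendran, G., Ravikumar, P. and Aragam, B. (2021). Learning latent causal graphs via mixture oracles. \emph{Advances in Neural Information Processing Systems} 34.

\bibitem[Mazaheri et al.(2026)]{Mazaheri}
Mazaheri, B., Gordon, S., Rabani, Y. and Schulman, L. (2026). Causal discovery in mixtures of populations. \emph{Conference on Uncertainty in Artificial Intelligence}. arXiv:2311.07454.

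\bibitem[Miao et al.(2018)]{Miao}
Miao, W., Geng, Z. and Tchetgen Tchetgen, E.J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.

\bibitem[Oates et al.(2014)]{Oates}
Oates, C.J., Smith, J.Q. and Mukherjee, S. (2014). Estimating causal structure using conditional DAG models. arXiv:1411.2755.

\bibitem[Pearl(2009)]{Pearl}
Pearl, J. (2009). \emph{Causality: Models, Reasoning and Inference}, 2nd edition. Cambridge University Press.

\end{thebibliography}

\end{document}
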